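# Order-Optimal One-Bit Mean Estimation in Hyperbolic Space Needs Interaction up to Moment Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, one-bit queries fixed in advance attain the adaptive minimax rate for mean estimation under a central moment of any order $k>1$. We determine how much of this survives negative curvature. For the Fréchet mean in hyperbolic space of fixed dimension $m\ge2$, with noise scale at most the curvature radius, we find the adaptive and nonadaptive sample complexities at small error $\epsilon$ and small failure probability. The bounds match up to constants, apart from a logarithmic factor when $k=2$ and the search radius is small.

At unit noise scale, search radius $\epsilon^{-1/(k-1)}$, and fixed confidence, the adaptive rates are the Euclidean ones. The nonadaptive rate is $\epsilon^{-(k+1)/(k-1)}$ for $1<k<3$, $\epsilon^{-2}\log(1/\epsilon)$ for $k=3$, and $\epsilon^{-2}$ for $k>3$. Interaction therefore improves the order exactly when $k\le3$. The lower bound covers arbitrary measurable quantizers and loses only a factor $b$ for $b$-bit messages. On a sequence of closed hyperbolic surfaces, with data in an embedded disc and accuracy tied to the injectivity radius, the gap is exponential for every $k>1$.

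## 1 Introduction

A learner who receives one bit per sample would like to aim its queries at the unknown mean. When can it ask every question first and do the aiming afterwards, in the decoder?

For real samples with a bounded $k$-th central moment, this is always possible. Dewasurendra (2026) prequeries three shifted modulo maps at every dyadic scale. After locating the mean roughly, the decoder keeps the shifts whose discontinuities are far from it. This matches the adaptive rates of Lau and Scarlett (2026b) and answers a question of Lau and Scarlett (2026a). Dewasurendra closes by asking when such selection can replace interaction in multivariate and structured problems.

The extension to $\mathbb R^m$ for fixed $m$ follows coordinate by coordinate. We show that it fails in the hyperbolic plane, and we measure the failure. Under a second moment, the sample complexity is $\epsilon^{-2}\log(1/\epsilon)$ with interaction and can be as large as $\epsilon^{-3}$ without it.

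The cause is the way distant samples pull on the mean. In the upper half-plane, consider a sample at distance $\rho$ below the mean. Whether it pulls left or right is essentially one binary digit of its horizontal coordinate. The height of the mean determines which digit. An encoder that does not know this height must serve about $\rho$ digits, and one bit cannot be informative about all of them. When the search radius is large, the cost of scale $\rho\ge1$ is consequently multiplied by $\rho$:

$$
\epsilon^{-2}\sum_{\rho\text{ dyadic}}\rho^{2-k}
\qquad\text{becomes}\qquad
\epsilon^{-2}\sum_{\rho\text{ dyadic}}\rho^{3-k}.
$$

We prove three results:

1. A lower bound for all nonadaptive quantizers in hyperbolic space, which moves the critical moment order from two to three.
2. A nonadaptive protocol that attains this bound, with the exception at $k=2$ noted above. With one adaptive transition, it recovers the Euclidean refinement rates.
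3. An exponential separation, at every moment order, on closed surfaces that are locally isometric to the hyperbolic plane.

**Relation to prior separations.** Interaction is known to help under communication constraints in large-margin learning (Dagan and Feldman, 2020) and sparse estimation (Acharya et al., 2022). Those gaps require growing dimension. The known order gaps for scalar finite-moment means restrict the shape of the queries (Lau and Scarlett, 2026b,c). Here the dimension is two, the queries are unrestricted, and the scale and moment order are known.

## 2 Model and Main Results

Let $\mathbb H^m$ be hyperbolic space of curvature $-1$, with distance $d$ and base point $o$. A distribution $D$ with a finite first moment has a unique mean $\mu(D)$, the minimizer of

$$F(z)=\tfrac12\,\mathbb E\big[d(z,X)^2-d(o,X)^2\big]$$

(Sturm, 2003). For $k>1$, $0<\sigma\le1$, and $\lambda\ge\sigma$, let

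$$\mathcal D(k,\lambda,\sigma)=\{D:\ d(o,\mu(D))\le\lambda,\ \ \mathbb E\,d(X,\mu(D))^k\le\sigma^k\}.$$

A $b$-bit protocol sees independent samples $X_1,\dots,X_n$ through measurable maps $\psi_1,\dots,\psi_n$, each taking at most $2^b$ values. Public randomness is allowed. An adaptive protocol may choose each map using the earlier responses. A nonadaptive protocol chooses all maps beforehand.

A protocol is $(\epsilon,\delta)$-accurate if $\mathbb P\{d(\widehat\mu,\mu)>\epsilon\}\le\delta$ throughout the class. Let $n_{\rm ad}$ and $n_{\rm non}$ be the smallest sample sizes of accurate one-bit protocols of the two kinds.

Define

$$T=\sigma(\sigma/\epsilon)^{1/(k-1)},\qquad \tau=\min\{\lambda,T\},\qquad \Lambda=\lambda+\log(\lambda/\sigma).$$

Here $T$ is the distance at which tails can be truncated, and $\Lambda$ is the localization cost. The Euclidean refinement rate and the new term are

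$$
\mathfrak r_k=\log\frac1\delta\cdot
\begin{cases}
(\sigma/\epsilon)^2,&k>2,\\
(\sigma/\epsilon)^2\log(\sigma/\epsilon),&k=2,\\
(\sigma/\epsilon)^{k/(k-1)},&k<2,
\end{cases}
\qquad
\mathfrak h_k=\frac{\sigma^k}{\epsilon^2}\log\frac1\delta\cdot
\begin{cases}
0,&k>3,\\
\log(1+\tau),&k=3,\\
\tau^{3-k},&2\le k<3,\\
\tau T^{2-k},&k<2.
\end{cases}
$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$ and $m$. Logarithms without a subscript are natural.

**Theorem 1 (Rates in hyperbolic space).** *Fix $m\ge2$ and $k>1$. There are $c,\delta_0>0$ such that, for $0<\sigma\le1$, $\lambda\ge\sigma$, $0<\epsilon\le c\sigma$, and $0<\delta\le\delta_0$,*

$$n_{\rm ad}\asymp\Lambda+\mathfrak r_k,$$

*and two stages suffice for this rate. If $k\ne2$ or $\lambda\ge T$, then also*

$$n_{\rm non}\asymp\Lambda+\mathfrak r_k+\mathfrak h_k.$$

*If $k=2$ and $\lambda<T$, the same lower bound holds, and the upper bound holds with $\mathfrak h_2$ multiplied by $1+\log(T/\lambda)$.*

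Letting $\sigma\to0$ with $\lambda/\sigma$ and $\sigma/\epsilon$ fixed flattens the space. The term $\mathfrak h_k$ then becomes negligible, and the Euclidean rates are recovered.

**Theorem 2 (Longer messages).** *Fix $m\ge2$ and $1<k\le3$. There are $c_k,C_k>0$ such that, if $0<\sigma\le1$, $\tau\ge C_k$, and $\delta\le1/8$, every nonadaptive $b$-bit protocol that is $(\epsilon,\delta)$-accurate on $\mathcal D(k,\lambda,\sigma)$ has*

$$n\ge c_k\,\mathfrak h_k/b.$$

For example, take $k=2$, $\sigma=1$, and $\lambda=1/\epsilon$. To match the sample complexity of one adaptive bit, a nonadaptive protocol needs $\Omega(1/(\epsilon\log(1/\epsilon)))$ bits per sample.

For a closed hyperbolic surface $M$ with injectivity radius $\iota$, let $\mathcal D_M(k)$ consist of the distributions that are supported in some ball of radius $\iota/8$ and satisfy $\mathbb E\,d(X,\mu)^k\le1$. Their Fréchet means $\mu$ are unique.

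**Theorem 3 (Exponential separation).** *There is a sequence of closed hyperbolic surfaces with $\iota\to\infty$ for which the following holds. Fix $k>1$, let $\epsilon=\iota^{1-k}/60$ and $\delta\le1/4$, and take $\iota$ sufficiently large. On $\mathcal D_M(k)$, a two-stage one-bit protocol is $(\epsilon,\delta)$-accurate with $O(\mathfrak r_k)$ samples, where $\sigma=1$. Every accurate nonadaptive $b$-bit protocol has*

$$n\ge2^{-b/2}\exp\big(c_k\,\epsilon^{-1/(k-1)}\big).$$

*Conversely, $\exp(C_k\epsilon^{-1/(k-1)})\log(1/\delta)$ nonadaptive one-bit queries suffice.*

## 3 Related Work and the Obstruction

**One-bit means on the line.** Lau and Scarlett (2026b) determine the adaptive rates. We use their Theorem 9: for sufficiently small $\epsilon/\sigma$ and $\delta$, every adaptive one-bit protocol for the real-line version of $\mathcal D(k,\lambda,\sigma)$ needs $\Omega_k(\mathfrak r_k)$ samples. Optimal nonadaptive protocols were given by Dewasurendra (2026), Miao (2026), Hu and Zhong (2026), and Lau and Scarlett (2026c).

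Our upper bound takes dithered remainders and the single moment budget across scales from Dewasurendra. It takes random cell activation, and the discarding of queries that are active near the center, from Lau and Scarlett (2026c). Running a gradient method on noninteractively collected data is familiar in local privacy (Zheng et al., 2017).

Our hyperbolic lower bound spreads a perturbation over many distances, as does the $k=2$ bound of Lau and Scarlett (2026b). Its chain-rule step is the standard argument for augmented indexing (Miltersen et al., 1998; Bar-Yossef et al., 2004).

**Curved spaces.** Yun and Park (2023) and Bartl et al. (2025) estimate heavy-tailed Fréchet means from unquantized samples. Criscitiello and Boumal (2023) prove curvature-dependent oracle lower bounds for geodesically convex optimization. These works do not consider quantized samples.

**Why padding is not enough.** On the line, the displacement $X-z$ depends on the center $z$ only through an additive constant. A dictionary need only keep its discontinuities away from $z$, and a few shifts achieve this. In hyperbolic space, moving $z$ changes which feature of $X$ must be transmitted.

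*Table 1: One-bit sample complexity up to constants, for $\sigma=1$, $\lambda=T$, and fixed small $\delta$. The last two rows follow from Theorem 1.*

| Space and protocol | $1<k<2$ | $k=2$ | $2<k<3$ | $k=3$ | $k>3$ |
|---|---|---|---|---|---|
| $\mathbb R$, either kind | $\epsilon^{-\frac k{k-1}}$ | $\epsilon^{-2}\log\frac1\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\mathbb H^m$, adaptive | $\epsilon^{-\frac k{k-1}}$ | $\epsilon^{-2}\log\frac1\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\mathbb H^m$, nonadaptive | $\epsilon^{-\frac{k+1}{k-1}}$ | $\epsilon^{-3}$ | $\epsilon^{-\frac{k+1}{k-1}}$ | $\epsilon^{-2}\log\frac1\epsilon$ | $\epsilon^{-2}$ |

## 4 Why One Query Cannot Serve Every Height

**Coordinates.** Write points of $\mathbb H^m$ as $(x,y)\in\mathbb R^{m-1}\times(0,\infty)$, with metric $(|dx|^2+dy^2)/y^2$ and $o=(0,1)$. Express tangent vectors in the orthonormal frame $y\partial_i$. Let $\operatorname{Log}_zp$ be the vector at $z$ that points to $p$ and has length $d(z,p)$.

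For $z=(x_0,y_0)$, we have $\operatorname{Log}_zp=\operatorname{Log}_oq$, where $q=(p-(x_0,0))/y_0$. For $q=(x,y)$ and $\bar o=(0,-1)$, the standard distance and geodesic formulas give

$$
\begin{gathered}
\operatorname{Log}_oq=\omega(q)\{G(q)-\log y\},\\
\omega(q)=\frac{(2x,\ |q|^2-1)}{|q-o|\,|q-\bar o|},\qquad
G(q)=2\log\frac{|q-o|+|q-\bar o|}{2}.
\end{gathered}\tag{1}
$$

Here $|\omega|=1$. Define the score $g(z)=\mathbb E\operatorname{Log}_zX=-\nabla F(z)$.

**Lemma 4 (Score and distance).** *The Hessian of $F$ at $z$ has eigenvalues in $[1,1+\mathbb E\,d(z,X)]$. Consequently,*

$$\tfrac12d(z,\mu)^2\le F(z)-F(\mu)\le\tfrac12|g(z)|^2,\tag{2}$$

$$|g(z)|\le\{1+\mathbb E\,d(z,X)+d(z,\mu)\}\,d(z,\mu).\tag{3}$$

*Proof.* The Hessian of $\frac12d(\cdot,p)^2$ has eigenvalues $1$ and $d\coth d\in[1,1+d]$. The first moment permits differentiation under the expectation. Strong convexity gives (2). Integrating the Hessian along the geodesic from $\mu$ to $z$ gives (3). ∎

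Nearest-point projection onto a complete totally geodesic subspace is 1-Lipschitz. Hence a distribution on that subspace has its mean there, and projecting an estimate cannot increase its error. It therefore suffices to prove Theorem 2 for $m=2$.

**A hard pair.** Let $a=(\sigma/16)^k$ and $\kappa=(50\cdot16^k)^{-1/(k-1)}$. Fix an integer $U$ with $1\le U\le\kappa T$. For $1\le u\le U$, put

$$S=\sum_{v=1}^Uv^{2-k},\qquad w_u=\frac{a\,u^{2-2k}}S,\qquad\theta_u=\frac{50\epsilon\,u^{1-k}}S.$$

The bound on $U$ gives $\theta_u\le w_u$. Also,

$$\sum_uu^kw_u=a,\qquad\sum_uu\theta_u=50\epsilon,\qquad\frac{\theta_u^2}{w_u}=\gamma:=\frac{2500\epsilon^2}{aS}.\tag{4}$$

Let $\nu_u^\pm$ be uniform on the segment $\{(x,2^{-u}):0<\pm x<1\}$, and let $\delta_o$ be the point mass at $o$. Define the probability distributions

$$
D_0=\Big(1-\sum_uw_u\Big)\delta_o+\sum_uw_u\frac{\nu_u^++\nu_u^-}2,
\qquad
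D_1=D_0+\sum_u\theta_u\frac{\nu_u^+-\nu_u^-}2.
$$

**Lemma 5 (Separation).** *Both distributions have $k$-th central moment at most $\sigma^k$. Their means satisfy $d(o,\mu_i)\le\sigma/8$ and $d(\mu_0,\mu_1)>2\epsilon$.*

*Proof.* The segments with index $u$ lie within distance $1+u\log2\le2u$ of $o$. By (4), $(\mathbb E\,d(o,X)^k)^{1/k}\le\sigma/8$ under both distributions. Inequality (2) gives $d(o,\mu_i)\le\sigma/8$, and the central moment bound follows.

By symmetry, $\mu_0=(0,y_0)$ with $|\log y_0|\le1/8$. Take $p=(x,2^{-u})$ with $0<x<1$, and let $q=p/y_0$. Since $0.88\le1/y_0\le1.14$,

$$|q-o|\,|q-\bar o|\le|q-\bar o|^2\le1.14^2+1.57^2<4.$$

So the horizontal component of $\omega(q)$ is at least $2x/5$. Moreover, $d(\mu_0,p)\ge u\log2-1/8\ge u/2$. The horizontal component of $\operatorname{Log}_{\mu_0}p$ is therefore at least $ux/5$, and it is odd in $x$.

It follows that the score of $D_1$ at $\mu_0$ has norm at least $\sum_uu\theta_u/10=5\epsilon$. The factor in braces in (3) is at most $3/2$, so $d(\mu_0,\mu_1)\ge10\epsilon/3$. ∎

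**Hiding the height.** Fix an integer $L$ with $1\le L\le\min\{U,\lambda/2\}$. Generation $\ell$ consists of the $2^\ell$ equal dyadic subintervals of $[-1,1)$. For such an interval $I$, with midpoint $x_I$ and $0\le\ell<L$, transport the hard pair by the isometry

$$(x,y)\mapsto(x_I+2^{-\ell}x,\ 2^{-\ell}y).$$

Call the result $D_{I,0},D_{I,1}$. The means are within $1+\ell\log2+1/8\le2L$ of $o$, so both distributions belong to $\mathcal D(k,\lambda,\sigma)$. Their tails lie at the heights $2^{-(\ell+u)}$. All these pairs thus share fewer than $2U$ horizontal segments.

**Lemma 6 (One entropy budget per segment).** *Fix a $b$-bit query $\psi$, and let $P_{I,i}$ be the law of its response under $D_{I,i}$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$ and then $I$ uniformly from generation $\ell$. Then*

$$\mathbb E\,\mathrm{KL}(P_{I,1}\|P_{I,0})\le3\gamma\,bU/L.$$

*Proof.* Let $\xi$ be uniform on $[-1,1)$. Let $\xi_1,\xi_2,\dots$ be its successive left or right choices in the dyadic subdivision, and set $Z_v=\psi(\xi,2^{-v})$.

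Write the laws of $Z_v$ given that $\xi$ lies in the right or left half of $I$ as $\alpha_{v,I}\pm\Delta_{v,I}$. With the convention $0/0=0$, define

$$e_v(I)=\sum_j\frac{\Delta_{v,I}(j)^2}{\alpha_{v,I}(j)}.$$

For $|s|\le1$ we have $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$. Apply this with $s=\Delta_{v,I}(j)/\alpha_{v,I}(j)$ and average over generation $\ell$. In terms of mutual information, the result is

$$\mathbb E[e_v(I)\mid\ell]\le2\,\mathrm I(Z_v;\xi_{\ell+1}\mid\xi_1,\dots,\xi_\ell).$$

Since $Z_v$ has entropy at most $b\log2$, the chain rule gives, for each fixed $v$,

$$\sum_{\ell=0}^{L-1}\mathbb E[e_v(I)\mid\ell]\le2b\log2.\tag{5}$$

For $I$ in generation $\ell$,

$$P_{I,0}\ge\sum_uw_u\alpha_{\ell+u,I},\qquad P_{I,1}-P_{I,0}=\sum_u\theta_u\Delta_{\ell+u,I}.$$

Bound KL by $\chi^2$, then use Cauchy–Schwarz and (4):

$$
\mathrm{KL}(P_{I,1}\|P_{I,0})
\le\sum_j\frac{\big(\sum_u\theta_u\Delta_{\ell+u,I}(j)\big)^2}{\sum_uw_u\alpha_{\ell+u,I}(j)}
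\le\gamma\sum_{u=1}^Ue_{\ell+u}(I)
\le\gamma\sum_{v=1}^{2U}e_v(I).
$$

By (5), the average is at most $(4\log2)\gamma bU/L$. ∎

*Proof of Theorem 2.* By Lemma 5, an accurate protocol tests each pair with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality bounds the sum of these errors below by $\frac12e^{-\mathrm{KL}}$. Each pair of transcript laws therefore has divergence at least $\log(1/(4\delta))$.

Include all protocol randomness in the transcript. Given this randomness, the queries are fixed and the responses are independent, so their divergences add. Averaging over pairs and applying Lemma 6 gives

$$n\ge\frac{a}{7500\,b\,\epsilon^2}\cdot\frac{SL}{U}\cdot\log\frac1{4\delta}.$$

For $2\le k\le3$, take $L=U=\lfloor\min\{\kappa T,\lambda/2\}\rfloor$. For $k<2$, take $U=\lfloor\kappa T\rfloor$ and $L=\min\{U,\lfloor\lambda/2\rfloor\}$. These integers are positive when $\tau\ge C_k$. Finally, $S\gtrsim U^{3-k}$ for $k<3$, and $S\ge\log(1+U)$ for $k=3$. ∎

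## 5 A Dictionary Indexed by Height

The upper bound rests on a fixed query list from which the score can be estimated at a center chosen later. For $0<\eta\le\sigma$, let $T_\eta=\sigma(\sigma/\eta)^{1/(k-1)}$ and

$$N(\eta)=\frac{\sigma^k}{\eta^2}\sum_{\substack{\rho\in2^{\mathbb Z}\\ \sigma/2<\rho\le T_\eta}}\rho^{2-k}\big(1+\min\{\rho,\lambda\}\big).\tag{6}$$

**Proposition 7 (Prequeried score).** *Fix $K\ge1$, and let $0<\eta\le\sigma\le1$ and $\lambda\ge\sigma$. There is a random list of $O_{k,m,K}(N(\eta))$ nonadaptive one-bit queries with the following property. For every $z$ and every distribution satisfying $d(o,z)\le\lambda+K$ and $\mathbb E\,d(z,X)^k\le(K\sigma)^k$, the decoder can form $\widehat g(z)$ with*

$$\mathbb E|\widehat g(z)-g(z)|^2\le\eta^2.$$

**Protocol in outline.** The query list contains a localization block and independent copies of the list in Proposition 7. The decoder proceeds as follows:

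1. It finds a point within $O(\sigma)$ of the mean.
2. At its current point $z$, it splits $\operatorname{Log}_z$ into shells at dyadic distances $\rho$.
3. For each shell with $\rho\ge1$, it selects one of at most $2\rho$ prequeried families, according to the logarithmic height of $z$. Each smaller shell needs only one family.
4. It estimates the score, takes a gradient step, and repeats with unused copies.

The selection in step 3 produces the last factor in (6). The main difficulty is to lose this factor only once. A shell spans about $\rho$ Euclidean scales, and the score has size about $\rho$ on each. Treating those scales separately would lose a further power of $\rho$. The telescoping identity (9) in Appendix B avoids this by writing the shell as a sum of pieces whose sizes add up to $O(\rho)$.

## 6 Discussion

The equality of adaptive and nonadaptive rates depends on the geometry of the sample space. It holds for every $k>1$ in flat space of fixed dimension. In hyperbolic space, it holds throughout the range of Theorem 1 exactly when $k>3$. On the surfaces of Theorem 3 it fails for every $k$, although each distribution lives in a disc isometric to a disc of $\mathbb H^2$.

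By the projection argument in Section 4, Theorem 2 holds in every Hadamard manifold containing a totally geodesic $\mathbb H^2$ through $o$. This includes positive definite matrices of size at least two under the affine-invariant metric, scaled so that the unit-determinant $2\times2$ block has curvature $-1$. The lower bound thus applies to the Karcher mean of random covariance matrices.

We have not treated $\sigma>1$ or tracked the dependence on $m$. The logarithmic gap for $k=2$ and $\lambda<T$ also remains.

## A Protocol

**Localization.** We apply the random signs of Charikar et al. (2002) to a net.

**Lemma 8 (Coarse center).** *There is $K_0=K_0(m)\ge1$ such that $O(\Lambda+\log(2/\delta))$ nonadaptive one-bit queries return a point $z_0$ with $d(z_0,\mu)\le K_0\sigma$, with probability at least $1-\delta/2$.*

*Proof.* Take a maximal $\sigma$-separated set in $\mathbb H^m$. Let $\pi(c)$ be the probability that $c$ is the net point nearest to $X$, under a fixed tie rule. Since $\sigma\le1$, a ball of radius $3\sigma$ contains at most $K_1=K_1(m)$ net points. Markov's inequality gives $\mathbb P\{d(X,\mu)\le2\sigma\}\ge1/2$. Hence some net point within $3\sigma$ of $\mu$ has $\pi(c)\ge1/(2K_1)$.

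Each query assigns independent uniform signs to the net and returns the sign of the point nearest to $X$. The response times the sign of $c$ has mean $\pi(c)$.

By volume comparison, $B(o,\lambda+3\sigma)$ contains $e^{O(1+\Lambda)}$ net points. By Hoeffding's inequality, the stated number of queries estimates all their probabilities to within $1/(8K_1)$, with probability at least $1-\delta/2$. The empirical maximizer $z_0$ then has $\pi(z_0)\ge1/(4K_1)$. Markov's inequality gives $d(z_0,\mu)\le(4K_1+1)\sigma$. ∎

**Refinement queries.** Let $t(p)=\log_2y$ be the logarithmic height of $p=(x,y)$. A query law has two parameters, a period $P\in\{1,2,4,\dots\}$ and an integer offset $a$.

Divide the $t$-axis into *windows* $I=[iP,(i+1)P)$. To this window attach the grid of half-open dyadic cubes in $\mathbb R^m$ of side $2^j$, where $j=iP+a$. A point $p$ lies in the *cell* $(I,C)$ if $t(p)\in I$ and $p$ lies in the cube $C$ of that grid. Its remainder vector is

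$$R(p)=\big(2^{-j}p,\ t(p)/P\big)\bmod1\ \in[0,1)^{m+1}.$$

Draw independent fair bits $A_I$ and $A_{I,C}$ for all windows and cells. Independently draw $\zeta\in[0,1)^{m+1}$ with independent coordinates, each zero with probability $1/2$ and otherwise uniform. For $p$ in cell $(I,C)$, the response is

$$Y(p)=A_I\,A_{I,C}\,\mathbf 1\{R(p)\ge\zeta\text{ coordinatewise}\}.$$

**Decoder weights.** For a smooth $f:[0,1]^{m+1}\to\mathbb R^m$, let $\|f\|=\max_J\sup|\partial_Jf|$. The maximum is over all subsets $J$ of the coordinates, including the empty set, and $\partial_J$ differentiates once in each coordinate of $J$.

**Lemma 9 (Reading an atom).** *Fix a query law, a window $I$, a set $\mathcal W$ of at most three other windows, and a set $\mathcal C$ of at most $3^m$ cubes in the grid of $I$. Let $E$ be either a cell $(I,C)$ with $C\notin\mathcal C$, or the set of all points in window $I$ outside the cubes of $\mathcal C$. There is a weight $W$, computable from the public randomness, such that*

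$$|W|\lesssim\|f\|,\qquad\mathbb E[WY(p)]=f(R(p))\mathbf 1_E(p)\quad\text{for every }p.$$

*Moreover, $WY(p)=0$ if $p$ lies in a window of $\mathcal W$ or in a cell $(I,C')$ with $C'\in\mathcal C$.*

We call $f(R(p))\mathbf 1_E(p)$ an *atom* of norm $\|f\|$.

*Proof.* Put $\phi(\zeta)=2^{m+1}\partial_{\{i:\zeta_i>0\}}f(\zeta)$. The fundamental theorem of calculus, applied in each coordinate, gives $\mathbb E[\phi(\zeta)\mathbf 1\{u\ge\zeta\}]=f(u)$. Define

$$Z=\prod_{I'\in\mathcal W}2(1-A_{I'})\prod_{C'\in\mathcal C}2(1-A_{I,C'}).$$

For the two kinds of $E$, respectively, take

$$W=4(2A_I-1)(2A_{I,C}-1)Z\phi(\zeta),\qquad W=4(2A_I-1)Z\phi(\zeta).$$

The factor $Z$ gives the vanishing property. If $p$ is outside window $I$, averaging over $A_I$ gives mean zero. For the remaining $p$, the factor $Z$ has mean one and is independent of the other factors. The claimed mean then follows from $\mathbb E[(2A-1)A]=\mathbb EA=1/2$ and $\mathbb E[2A-1]=0$ for a fair bit $A$. ∎

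## B Geometry and Algebra

Fix $z=(x_0,y_0)$ and let $h=\lfloor t(z)\rfloor$. Let $Q_j$ be the union of the dyadic cube of side $2^j$ containing $z$ and its $3^m-1$ neighbors. Let $J_P$ be the union of the window of length $P$ containing $t(z)$ and its two neighbors. Both families are nested.

The set $Q_j$ contains the sup-norm ball of radius $2^j$ about $z$ and lies in the open one of radius $2^{j+1}$. Likewise, $J_P$ contains $[t(z)-P,t(z)+P]$. For $\rho\in2^{\mathbb Z}$, define the nested sets

$$
V_\rho=\begin{cases}
\{p\in Q_{h+1+\log_2\rho}:\ t(p)\in J_1\},&\rho\le1,\\
\{p\in Q_{h+\rho}:\ t(p)\in J_\rho\},&\rho\ge1.
\end{cases}
$$

**Lemma 10 (Padding).** *$V_\rho$ contains $B(z,\rho/2)$.*

*Proof.* On this ball, $|p-z|\le y_0(e^{\rho/2}-1)<2^{h+1}(e^{\rho/2}-1)$ and $|t(p)-t(z)|\le\rho/(2\log2)<\rho$. Now use $e^{\rho/2}-1\le\rho$ for $\rho\le1$, and $2(e^{\rho/2}-1)\le2^\rho$ for $\rho=1,2,4,\dots$. ∎

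**Lemma 11 (Shell decomposition).** *For each $\rho\in2^{\mathbb Z}$, the function $\operatorname{Log}_zp\cdot\mathbf 1\{p\in V_{2\rho}\setminus V_\rho\}$ is a sum of $O(1+\rho)$ atoms with the following properties.*

1. *Their norms have upper bounds $\alpha_i>0$ with $\sum_i\alpha_i\lesssim\rho$.*
2. *Each can be read with a weight for which $WY=0$ on $V_\rho$.*
3. *The list of query laws and bounds $\alpha_i$ is independent of $z$ if $\rho<1$. It depends only on $h\bmod2\rho$ if $\rho\ge1$.*

*For $\rho\le1/16$, the function $\operatorname{Log}_zp\cdot\mathbf 1\{p\in V_\rho\}$ is a sum of $O(1)$ atoms satisfying properties 1 and 3.*

*Proof.* Throughout, put $q=(p-(x_0,0))/y_0$ and $v=(t(p)-t(z))\log2$. Dyadic cubes below the boundary $y=0$ are assigned the zero atom.

*Small shells.* Suppose $\rho\le1/16$, and take $P=1$ and $j=h+1+\log_2\rho$. Both $V_\rho$ and its shell are unions of $O(1)$ cells with cubes of side $2^j$. In the variable $q$, these cubes have side $O(\rho)$, lie within $O(\rho)$ of $o$, and are contained in $\{|q-o|_\infty\le1/2\}$. On this compact set, $\operatorname{Log}_o$ is smooth and vanishes at $o$. Each cell therefore carries an atom of norm $O(\rho)$.

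*Estimates away from the center.* Let $e_m$ be the vertical unit vector. On $\{y\ge0,\ |q-o|\ge1/8\}$, for multi-indices $|\beta|\le m$,

$$
\begin{gathered}
|\partial^\beta(\omega-e_m)|\lesssim|q-o|^{-1-|\beta|},\qquad
\big|G-2\log|q-o|\big|\lesssim1,\\
|\partial^\beta G|\lesssim|q-o|^{-|\beta|}\quad(\beta\ne0).
\end{gathered}\tag{7}
$$

On bounded sets this follows from smoothness. For large $q$, put $q^*=q/|q|^2$. Then $|q-o|=|q||q^*-o|$, and likewise for $\bar o$. By (1), both $\omega-e_m$ and $G-2\log|q|$ are smooth functions of $q^*$ that vanish at $q^*=0$. The chain rule gives (7).

Consider a window $I\subset J_{2P}$ of length $P$ and a cube $C\subset Q_{h+s+1}\setminus Q_{h+s}$ of side $2^{h+s}$, with $s\ge-2$. In the variable $q$, the side of $C$ and its distance from $o$ are both of order $2^s$, and the distance is at least $1/8$. Treat $\omega$ and $G$ as functions of the first $m$ remainders. Treat $v$ as an affine function of the last remainder, with norm $O(P)$. On the cell $(I,C)$, formula (1) reads

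$$
\begin{gathered}
\operatorname{Log}_zp=(2s\log2-v)e_m+f_{I,C}(R(p)),\\
f_{I,C}=(G-2s\log2)e_m+(\omega-e_m)(G-v).
\end{gathered}\tag{8}
$$

By (7) and the product rule,

$$\|f_{I,C}\|\lesssim1+2^{-s}(|s|+P)\lesssim1+P2^{-s}.$$

*Intermediate shells.* For $\rho\in\{1/8,1/4,1/2\}$, take $P=1$ and $s=1+\log_2\rho$. The shell has $O(1)$ cells. By (8), each carries an atom of norm $O(1)$.

*Large shells.* Let $\rho=P\ge1$. The set $J_{2P}$ consists of three inner windows, which form $J_P$, and three outer windows. In window $I$, the shell coincides with $Q_{h+2P}\setminus Q_{h+s_0}$, where $s_0=P$ for inner windows and $s_0=-2$ for outer windows. To see the latter, note that points of $Q_{h-2}$ have $|y-y_0|<y_0/2$, so they lie in no outer window.

Apply (8) for $s_0\le s<2P$. For each $I$ and $s$ there are at most $6^m$ atoms $f_{I,C}$. Their norm bounds sum to $O(P)$.

For the remaining term, write $a_s=2s\log2-v$ and $\chi_s=\mathbf 1\{t(p)\in I,\ p\notin Q_{h+s}\}$. Summation by parts gives

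$$
\sum_{s=s_0}^{2P-1}a_s(\chi_s-\chi_{s+1})
=a_{s_0}\chi_{s_0}+2\log2\sum_{s=s_0+1}^{2P-1}\chi_s-a_{2P-1}\chi_{2P}.\tag{9}
$$

After multiplication by $e_m$, each term on the right is an atom of the second kind in Lemma 9. Two have norm $O(P)$, and the other $O(P)$ terms have norm $O(1)$. This proves property 1.

*Vanishing near the center.* For any shell atom in window $I$ with cubes of side $2^j$, let $\mathcal W$ be the windows of $J_P$ other than $I$, and let $\mathcal C$ be the cubes of $Q_j$. If $I\subset J_P$, the construction ensures $V_\rho\subset Q_j$. Every point of $V_\rho$ therefore lies in a window of $\mathcal W$ or a cell $(I,C')$ with $C'\in\mathcal C$. This proves property 2.

*Dependence on $z$.* An atom in window $[iP,(i+1)P)$ with cubes of side $2^{h+s}$ uses the offset $a=s+h-iP$. For $\rho<1$, we have $P=1$ and $h-i\in\{-1,0,1\}$. For $\rho\ge1$, the residue $h\bmod2P$ determines the six values of $h-iP$ and which windows are inner. Adding zero atoms so that each $(I,s)$ has exactly $6^m$ cell atoms proves property 3. ∎

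## C Bias and Variance

*Proof of Proposition 7.* Constants in this proof may depend on $K$. Let $\rho_0$ be the power of two in $(\sigma/32,\sigma/16]$. Let $\rho_*$ be the least power of two exceeding $C_0T_\eta$. Lemma 10 and the identity $\sigma^kT_\eta^{1-k}=\eta$ give

$$
\big|\mathbb E[\operatorname{Log}_zX\cdot\mathbf 1\{X\notin V_{\rho_*}\}]\big|
\le(K\sigma)^k(\rho_*/2)^{1-k}\le\eta/2
$$

for a sufficiently large constant $C_0$.

Split $V_{\rho_*}$ into the base $V_{\rho_0}$ and the shells with $\rho_0\le\rho<\rho_*$. For a large constant $B$, set

$$n_\rho=B\sigma^k\eta^{-2}\rho^{2-k}.$$

Give an atom at scale $\rho$ with bound $\alpha_i$ its own block of $\lceil n_\rho\alpha_i/\rho\rceil$ independent queries. Treat the base as scale $\rho_0$. Let $\widehat g(z)$ be the sum, over all atoms, of the block averages of $WY$. By Lemma 9, its only bias is the truncation term above.

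By Lemmas 9–11, shell $\rho$ contributes variance at most a constant times

$$
\sum_i\frac{\alpha_i^2}{n_\rho\alpha_i/\rho}\,\mathbb P\{X\notin V_\rho\}
\lesssim\frac{\eta^2}{B}\Big(\frac\rho\sigma\Big)^k\mathbb P\{d(z,X)\ge\rho/2\}.
$$

Pointwise, $\sum_{\rho\le2d(z,X)}\rho^k\lesssim d(z,X)^k$. The shells therefore contribute $O(\eta^2/B)$ in total. The base also contributes $O(\eta^2/B)$. For large $B$, the mean squared error is at most $\eta^2$.

It remains to fix the queries without knowing $z$. For $\rho_0\le\rho\le\rho_*$,

$$n_\rho\gtrsim\rho/\eta\ge\rho/\sigma\gtrsim1+\rho.$$

So the blocks for one shell use $O(n_\rho)$ queries, including rounding. For $\rho\ge1$, prequery a separate family of blocks for every possible value of $h\bmod2\rho$. Since $|t(z)|\le(\lambda+K)/\log2$, there are $O(1+\min\{\rho,\lambda\})$ such values. For $\rho<1$, one family suffices.

The total is $O(N(\eta))$, because extending the range in (6) by constant factors changes the sum by at most a constant factor. ∎

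## D Proof of Theorem 1

**Descent in the decoder.** Condition on the success of Lemma 8. Set

$$K=K_0+2,\qquad\beta=K+2,\qquad\theta^2=1-\frac1{2\beta},\qquad\eta_i=\sigma\theta^i.$$

Let $L$ be the first integer with $(K-1)\eta_L\le\epsilon$.

For each step $0\le i<L$, prequery $O(\log(1/\delta)+L-i)$ independent lists from Proposition 7, with accuracy $\eta_i/\sqrt{8m}$. Let $\widehat g_i$ be the coordinatewise median of their estimates at $z_i$, and put

$$z_{i+1}=\exp_{z_i}(\widehat g_i/\beta).$$

If an iterate leaves $B(o,\lambda+K)$, the decoder stops and outputs $o$.

The point $z_i$ is independent of the lists for step $i$. If it satisfies the hypotheses of Proposition 7, then Chebyshev's and Hoeffding's inequalities give $|\widehat g_i-g(z_i)|\le\eta_i$, except with conditional probability $\delta2^{-(L-i)-1}$.

We claim that, as long as no such failure occurs,

$$F(z_i)-F(\mu)\le\tfrac12(K-1)^2\eta_i^2.\tag{10}$$

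For $i=0$, this follows from (2) and $|g(z_0)|\le(K_0+1)\sigma$. Suppose it holds at step $i$. By (2), $d(z_i,\mu)\le(K-1)\sigma$, so Proposition 7 applies. Also $|\widehat g_i|\le K+1$, so the step has length at most one. By Lemma 4, the Hessian is at most $\beta$ along the step. Therefore

$$
\begin{aligned}
F(z_{i+1})-F(\mu)
&\le F(z_i)-F(\mu)-\frac{|g(z_i)|^2}{2\beta}+\frac{|\widehat g_i-g(z_i)|^2}{2\beta}\\
&\le\Big(1-\frac1\beta\Big)\{F(z_i)-F(\mu)\}+\frac{\eta_i^2}{2\beta}.
\end{aligned}
$$

Since $(K-1)^2\ge2$, this proves (10) at step $i+1$. Thus $d(z_L,\mu)\le\epsilon$ with total failure probability at most $\delta$. No query depends on a response.

**Counting queries.** For $i<L$, we have $N(\eta_i/\sqrt{8m})\lesssim\theta^{2(L-i)}N(\epsilon)$. Summing over $i$ gives

$$n_{\rm non}\lesssim\Lambda+N(\epsilon)\log(1/\delta).\tag{11}$$

The terms of (6) with $\min\{\rho,\lambda\}\le1$ contribute $O(\mathfrak r_k)$ to (11). Other terms occur only if $\tau>1$, and then

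$$
\sum_{\substack{\rho\in2^{\mathbb Z}\\1<\rho\le T}}\rho^{2-k}\min\{\rho,\lambda\}\lesssim
\begin{cases}
1,&k>3,\\
\log(1+\tau),&k=3,\\
\tau^{3-k},&2<k<3,\\
\tau\{1+\log(T/\tau)\},&k=2,\\
\tau T^{2-k},&k<2.
\end{cases}
$$

For $k>3$, this contribution is absorbed by $\mathfrak r_k$ because $\sigma^k\le\sigma^2$. This proves the nonadaptive upper bounds.

**One adaptive transition.** Run Lemma 8 and move $z_0$ to $o$ by an isometry. Then run the nonadaptive protocol with search radius $K_0\sigma$ and failure probability $\delta/2$. The last factor in (6) is now bounded, so the total cost is $O(\Lambda+\mathfrak r_k)$.

**Lower bounds.** Distributions on a geodesic through $o$ reproduce the real-line problem. Theorem 9 of Lau and Scarlett (2026b) therefore gives $n_{\rm ad}\gtrsim\mathfrak r_k$.

By volume comparison, $B(o,\lambda)$ contains a $\sigma$-separated set of size at least $e^{c\Lambda-C}$. For fixed protocol randomness, $n$ bits allow at most $2^n$ outputs. When $\epsilon<\sigma/2$, each output is accurate for at most one point mass on this set. Averaging gives $2^n\ge(1-\delta)e^{c\Lambda-C}$. Together, these bounds give $n_{\rm non}\ge n_{\rm ad}\gtrsim\Lambda+\mathfrak r_k$.

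If $k\le3$ and $\tau\ge C_k$, Theorem 2 gives $n_{\rm non}\gtrsim\mathfrak h_k$. In all other cases, $\mathfrak h_k\lesssim\mathfrak r_k$. ∎

## E Proof of Theorem 3

**The surfaces.** We use two classical facts.

First, there are closed connected hyperbolic surfaces with $\iota\to\infty$, $\log\operatorname{Area}(M)=O(\iota)$, and all nonzero Laplace eigenvalues at least $3/16$. The congruence surfaces of Buser and Sarnak (1994) have the first two properties. The eigenvalue bound is that of Selberg (1965), transferred by the correspondence of Jacquet and Langlands (1970).

Second, the operator $\mathcal A_R$ that averages over circles of radius $R$ multiplies an eigenfunction with eigenvalue $s(1-s)$ by

$$\varphi_s(R)=\frac1{2\pi}\int_0^{2\pi}(\cosh R-\sinh R\cos\vartheta)^{-s}\,d\vartheta,$$

and $\varphi_s=\varphi_{1-s}$ (Iwaniec, 2002, Chapter 1).

For the nonzero eigenvalues, $\operatorname{Re}s\in[1/4,3/4]$. The map $s\mapsto\varphi_s(R)$ is convex for real $s$, so $|\varphi_s|\le\varphi_{\operatorname{Re}s}\le\varphi_{1/4}$. Since $\cosh R-\sinh R\cos\vartheta\ge e^R\sin^2(\vartheta/2)$, we have $\varphi_{1/4}(R)\le2e^{-R/4}$. Thus, with area normalized to one,

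$$\|\mathcal A_Rf\|_2\le2e^{-R/4}\|f\|_2\qquad\text{whenever }\textstyle\int f=0.\tag{12}$$

Every open ball of radius $\iota/2$ in $M$ is isometric to a ball of $\mathbb H^2$. If $D$ is supported in $B(p,\iota/8)$, every point outside $B(p,\iota/2)$ has larger mean squared distance to $X$ than $p$ does. Hence the Fréchet mean is unique and equals the hyperbolic mean computed in this chart. It lies in the closed ball $B(p,\iota/8)$.

**Lower bound.** Assume $\iota\ge80$, and set $R=\iota/8-1$ and $w=\iota^{-k}$. Let $\nu_p$ be uniform on the circle of radius $R$ about $p$. For points $z,z'$ at distance one, define

$$D_0=(1-w)\delta_z+w\nu_z,\qquad D_1=(1-w)\delta_z+w\nu_{z'}.$$

Both are supported in the closed ball $B(z,\iota/8)$ and satisfy $(\mathbb E\,d(z,X)^k)^{1/k}\le1/8$. By (2), their means are within $1/8$ of $z$, so both belong to $\mathcal D_M(k)$. Symmetry gives $\mu(D_0)=z$.

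In the chart, the function $\Phi(p)=\frac12\int d(p,\cdot)^2\,d\nu_{z'}$ is radial about $z'$. Its Laplacian is $\int(1+d\coth d)\,d\nu_{z'}$, which is at least $R-1$ on $B(z',1)$. The divergence theorem gives

$$|\nabla\Phi(z)|\ge(R-1)\frac{\cosh1-1}{\sinh1}\ge0.046\,\iota.$$

The score of $D_1$ at $z$ is $-w\nabla\Phi(z)$, and the factor in braces in (3) is at most $5/4$. Therefore

$$d(\mu(D_0),\mu(D_1))\ge0.036\,\iota^{1-k}>2\epsilon.$$

Now choose $z$ uniformly on $M$, and choose $z'$ at distance one in a uniform direction. Then $z'$ is also uniform. For a query with level sets $E_1,\dots,E_{2^b}$, inequality (12) bounds the expected total variation between the two response laws by

$$
\frac w2\sum_j\mathbb E\big|\mathcal A_R\mathbf 1_{E_j}(z)-\mathcal A_R\mathbf 1_{E_j}(z')\big|
\le2we^{-R/4}\sum_j\sqrt{|E_j|}
\le2w\,2^{b/2}e^{-R/4}.
$$

Given the protocol randomness, total variation is subadditive over nonadaptive queries. Accuracy requires total variation at least $1/2$ between the transcript laws of every pair. Hence

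$$n\ge\frac{2^{-b/2}e^{R/4}}{4w}\ge2^{-b/2}e^{\iota/32}.$$

Since $\iota=(60\epsilon)^{-1/(k-1)}$, this is the stated lower bound.

**Upper bounds.** The proof of Lemma 8 applies to a unit net of $M$, which has $e^{O(\iota)}$ points. With probability at least $1-\delta/2$, it finds a net point $z_0$ within $K_0$ of $\mu$. It uses $O(\iota+\log(1/\delta))=O(\mathfrak r_k)$ queries.

For large $\iota$, the supporting ball then lies in $B(z_0,K_0+\iota/4)\subset B(z_0,\iota/2)$. Run the second stage of Appendix D in this chart, with responses set to zero outside it. This gives a two-stage protocol with $O(\mathfrak r_k)$ samples.

Prequerying the second stage for every net point gives a nonadaptive protocol with $e^{O_k(\iota)}\log(1/\delta)$ samples. ∎
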